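\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{algorithm,algorithmic}

\DeclareMathOperator{\Arg}{Arg}
\newcommand{\bigo}{\textup{O}}
\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\textup{e}}
\newcommand{\ol}[1]{\overline{#1}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{A Worst-Case Nearly Linear Time Fourier Algorithm\\ for Phaseless Samples and Non-Integer Frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an algorithm that recovers a sum of $k$ complex exponentials with real frequencies from noisy samples of its modulus alone. Its sampling and runtime complexities are both linear in $k$, up to logarithmic factors. No mask or reference signal is used, and the signal is not assumed to be random. The guarantee holds for every signal whose frequencies are not crowded and have distinct triple sums, and whose coefficients are of comparable size. Published algorithms for this problem begin by finding the $k^2$ differences of the frequencies, and are therefore at least quadratic. We avoid this by a counting observation: if the $n$ highest terms of the signal are roughly known, then multiplying the data by them exposes the $2n$ lowest terms, at a signal-to-noise ratio that depends on neither $n$ nor $k$. The result extends to $d$ dimensions at a cost nearly linear in $d$.
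\end{abstract}

\section{Introduction}
\label{sec:intro}

A sparse Fourier algorithm identifies the frequencies and coefficients of a signal
\begin{equation}
\label{eq:signal}
S(t)=\sum_{j=1}^k a_j\,\e(\omega_j t),\qquad \e(x):=\exp(2\pi \mathrm{i}x),
\end{equation}
at a cost governed by $k$ and not by the bandwidth. Several such algorithms are nearly linear in $k$ \cite{GMS,HIKP,LWC,PS}. They read a frequency from the change of phase between time-shifted samples, and Lawlor, Wang and Christlieb \cite{LWC} single out this use of phase as critical for speed and robustness.

Many instruments record only the intensity $|S(t)|^2$. This is the case in diffraction imaging and in parts of astronomy, where the $\omega_j$ are the positions of point sources. The intensity is again an exponential sum, but it has $k^2-k+1$ terms. The same count appears in the one step of \cite{LWC} that uses magnitudes only: their aliasing test needs up to $q^2-q$ shifts to notice that a bin holds $q$ frequencies. We ask whether this quadratic cost has to be paid when the phase is missing, and show that for a large and explicit class of signals it does not.

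\subsection{Related Work}

The usual approach to sparse phase retrieval has two stages. One first finds the differences $\omega_i-\omega_m$ and their coefficients, and then solves the \emph{turnpike problem} of rebuilding a set from its differences \cite{SSL}. For real frequencies with distinct differences, uniqueness was studied in \cite{RCLV}. Beinert and Plonka \cite{BP} gave an algorithm based on Prony's method that uses $\Theta(k^2)$ exact samples. Their setting is the closest to ours. It has weaker hypotheses on the signal, and a quadratic cost.

For random supports in a grid of size $N$, Jaganathan, Oymak and Hassibi recover the signal from $\bigo(k^2\log N)$ Fourier magnitudes \cite{JOH13}. Given the whole autocorrelation, they recover the support in time $\bigo(k^4)$ for $k\le N^{1/2-\eps}$ \cite{JOH17}. In two or more dimensions Novikov and White \cite{NW} lower this to $\bigo(k^2\log k)$. No method that lists the differences can be subquadratic.

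Nearly linear costs are known when the signal can be masked or mixed before the modulus is taken \cite{IVW,LN,PYLR}. Such measurements are designed to reveal relative phases, and they are not available here. We know of no published efficient algorithm that provably recovers \eqref{eq:signal} from $o(k^2)$ values of $|S|$.

Our algorithm borrows several ideas. Multiplying the intensity by a known part of the signal is the $\alpha$-synthesis of crystallography \cite{RS}. Working inward from the extreme differences goes back to \cite{SSL}, and we begin with the intersection step of \cite{JOH17}. We bin frequencies with flat windows and random dilations \cite{HIKP,PS}, and locate them with the time shifts of \cite{LWC} in the multiscale form of \cite{CLW}. Our last step is a variant of Wirtinger flow \cite{CLS}. The new ingredient is a bound on the interference near the ends of the spectrum, together with the doubling scheme that it permits.

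\subsection{New Results}

Let $\omega_1<\dots<\omega_k$ be real. Let $K,D$ be positive integers, $0<\eta\le1$ and $A\ge1$. We assume the following.
\begin{itemize}
\item[(H1)] $\omega_k-\omega_1\le K$, and no interval of length $1$ contains more than $D$ frequencies.
\item[(H2)] Sums $\omega_i+\omega_j+\omega_l$ belonging to different multisets $\{i,j,l\}$ differ by at least $\eta$.
\item[(H3)] $1\le|a_j|\le A$ for all $j$.
\end{itemize}
Time can be rescaled, so (H1) says that the band can be cut into $K$ cells, none of them crowded. The separation condition of super-resolution is the case $D=1$. Condition (H2) holds with some $\eta$ for almost every choice of frequencies, and our costs depend only on $\log(1/\eta)$.

Given an accuracy $0<\delta\le1$ and a noise level $\nu\ge0$, put
\[
Q=\frac{C_1AKD(1+\nu)}{\eta\delta},\qquad L=\log Q,
\]
where $C_1$ is a large absolute constant. A \emph{reading} at time $t$ is a random variable whose distribution depends only on $t$, with mean $|S(t)|^2+b(t)$ and variance at most $\nu^2$. Different readings are independent. The systematic error $b$ is any fixed measurable function with $|b|\le\delta/L^2$.

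The intensity is unchanged when $S$ is replaced by $\e(x+yt)S(t)$ or by $\e(x+yt)\ol{S(t)}$, with $x,y\in\R$. We call these signals \emph{equivalent} to $S$. They satisfy the same hypotheses.

\begin{thm}
\label{thm:main}
There are an absolute constant $C_0$ and a randomized algorithm with the following property. Let $S$ satisfy \textup{(H1)--(H3)}, with $k\ge C_0(A^4+D)$. Given $k,K,D,A,\eta,\nu,\delta$, the algorithm takes
\[
M=\bigo\Bigl(A^8D^2L^5\Bigl(K+\nu^2+\frac{\nu^2}{k\delta^2}\Bigr)\Bigr)
\]
readings, at times $|t|\le Q^{\bigo(1)}$ chosen non-adaptively, and performs $MDL^{\bigo(1)}$ operations. With probability at least $1-1/Q$ it returns all frequencies of a signal equivalent to $S$ to within $1/Q$, and all its coefficients to within $\delta$.
\end{thm}

The probability is over the algorithm and the noise, not the signal. As in \cite{LWC}, arithmetic, rounding, exponentials and $\Arg$ have unit cost. The lower bound on $k$ only excludes cases in which $k^2=\bigo(A^8D^2)$.

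When $K=\bigo(k)$ and $A,D$ are polylogarithmic, both costs are $kL^{\bigo(1)}$ in the noiseless case. They remain so for noise of standard deviation $\sqrt k$ and any $\delta\ge k^{-1/2}$. The coefficients alone have $2k-1$ real degrees of freedom, so linear dependence on $k$ is the least one could hope for. The phases of the $a_j$ are arbitrary, and in particular the turnpike case $a_j=1$ is included.

Section~\ref{sec:prelim} sets up notation and proves the technical lemmas. Section~\ref{sec:algs} describes the algorithm, and section~\ref{sec:analysis} proves Theorem~\ref{thm:main}. Section~\ref{sec:examples} treats perturbed, random and multidimensional signals. Section~\ref{sec:conclusion} records what remains open.

\section{Mathematical Background}
\label{sec:prelim}

\subsection{Preliminaries}

We write $X\lesssim Y$ for $X=\bigo(Y)$ with an absolute constant. We first fix a small constant $\alpha\le10^{-3}$, then large constants $C_0$ and $C_2$, and finally $C_1$. Set
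\[
B=\Bigl\lceil C_2A^8D^2L\Bigl(1+\frac{\nu^2}{K}+\frac{\nu^2}{kK\delta^2}\Bigr)\Bigr\rceil .
\]
Then $B\le Q^{10}$, and $kA\le KDA\le Q/C_1$. Let $T$ be the power of two in $[Q^{100},2Q^{100})$. The \emph{shifts} are the $\bigo(L)$ numbers
\[
s=0,\ \tfrac1{16},\ \tfrac18,\ \tfrac14,\ \dots,\ T.
\]
A quantity is \emph{negligible} if it is $\bigo(Q^{-50})$.

For $P(t)=\sum p_l\e(\xi_lt)$ we write $\|P\|^2=\sum|p_l|^2$. If the $\xi_l$ are $\lambda$-separated, the inequality of Montgomery and Vaughan \cite{MV} states that $\int_I|P|^2\le(|I|+1/\lambda)\|P\|^2$ for every interval $I$. Hence, for $\lambda\ge\eta/2$, for $\tau$ uniform on $[0,2/\eta]$, and for any fixed $t$,
\begin{equation}
\label{eq:MV}
\E|P(t+\tau)|^2\le2\|P\|^2 .
\end{equation}

We need a window $\phi(\xi)=\sum_{u}w_u\e(u\xi/8K)$, with $u$ ranging over the integers of size $\bigo(KL)$, such that $|\phi|\le2$ everywhere and
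\begin{gather*}
|\phi(\xi)-1|\le Q^{-100}\quad(|\xi|\le1),\qquad
|\phi(\xi)|\le Q^{-100}\quad(2\le|\xi|\le8K-2),\\
\sum|w_u|^2\lesssim1/K,\qquad \sum|w_u|\lesssim L .
\end{gather*}
To obtain it, convolve the indicator of $[-3/2,3/2]$ with a Gaussian density whose standard deviation is a small multiple of $L^{-1/2}$. Then periodize with period $8K$ and truncate the Fourier series. The last two bounds follow from Parseval's identity and from $|w_u|\le3/8K$.

\medskip\noindent{\bf Probes.}
A \emph{probe} is a function
\[
H(t)=P(t)\bigl(|S(t)|^2-|R(t)|^2\bigr),
\]
where $P$ and $R$ are known exponential sums with at most $k$ terms, $\eta/2$-separated frequencies, and coefficients of modulus at most $2A$. A reading at $t$ gives a noisy value $\tilde H(t)$ of the probe. Each probe below comes with an $\eta$-separated set $\Xi\subset[-2K,2K]$ such that, for every shift $s$ that is used,
\begin{equation}
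\label{eq:local}
H(t)=\sum_{\omega\in\Xi}h_\omega(s)\e(\omega t)+\bigo(Q^{-60})\quad\text{for }|t-s|\le Q^{12},
\end{equation}
with $\sum_\omega|h_\omega(s)|\le Q^5$. The coefficients may depend on $s$ because the frequencies in $P$ are only approximate. The \emph{energy} of an interval $I$ is $\max_s\sum_{\omega\in\Xi\cap I}|h_\omega(s)|^2$.

\medskip\noindent{\bf Trials.}
In one \emph{trial} we draw $\sigma,\tau$ independently and uniformly from $[0,2/\eta]$. For each shift $s$, each integer $|c|\le3K$ and each residue $r$ modulo $4B$, we compute
\begin{equation}
\label{eq:bins}
U_{c,r}(s)=\frac1B\sum_{q=0}^{B-1}\sum_u w_u\,
\e\Bigl(-\frac{qr}{4B}-\frac{uc}{8K}\Bigr)\,
\tilde H\Bigl(s+\tau+q\sigma+\frac u{8K}\Bigr).
\end{equation}
One fresh reading is taken for each triple $(s,q,u)$, and its time is within $Q^{12}$ of $s$. The \emph{bin} of a point $\xi\in[-3K,3K]$ is the pair $(c,r)$, where $c$ is the integer nearest to $\xi$ and $r$ is the integer nearest to $4B\sigma\xi$. We write $U_\xi$ for $U_{c,r}$, and put
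\[
F(x)=\frac1B\sum_{q=0}^{B-1}\e(qx),\qquad
g_\xi=\e(\xi\tau)F\Bigl(\sigma\xi-\frac r{4B}\Bigr).
\]
The argument of $F$ is within $1/8B$ of an integer, so $|g_\xi|\ge0.9$.

\subsection{Technical Lemmas}

The first lemma explains why the quadratic cost can be avoided. When $K\approx k$, a typical unit interval contains about $k$ differences $\omega_i-\omega_m$. Near the end of the spectrum it contains far fewer, however large the gaps between the frequencies may be.

\begin{lemma}
\label{lem:count}
Let $1\le n,n'\le k$, and let $I$ be an interval of length $1$ contained in $(-\infty,\ \omega_{n'}-\omega_{k-n+1}+5]$. Then at most $(n+n'+5D)D$ pairs $(i,m)$ satisfy $\omega_i-\omega_m\in I$.
\end{lemma}

\begin{proof}
Take such a pair. If $m\le k-n$, then $\omega_m<\omega_{k-n+1}$, so $\omega_i<\omega_{n'}+5$, and (H1) gives $i\le n'+5D$. Thus either $m$ is one of $n$ values or $i$ is one of $n'+5D$ values. Once one index is fixed, (H1) leaves at most $D$ choices for the other.
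\end{proof}

\noindent{\bf Remark.}
It matters that the differences do not wrap around. Let $\{d_1,\dots,d_q\}$ be a perfect difference set modulo $v=q^2-q+1$; one exists whenever $q-1$ is a prime power \cite{Singer}. As is well known, $|\sum_j\e(d_jn/v)|^2=q-1$ for $n=1,\dots,v-1$. So the bound $q^2-q$ in \cite[Lemma 2.1(A)]{LWC} cannot be improved. In this example the differences cover the circle evenly, and there is no end to start from. The short step $1/8K$ in \eqref{eq:bins} prevents this.

\medskip
The next lemma says that the error in a bin is controlled by the energy \emph{near} that bin. The crowded middle of the spectrum does not enter.

\begin{lemma}
\label{lem:bin}
Fix $\xi\in[-3K,3K]$, and suppose that $[\xi-3,\xi+3]$ has energy at most $\mathcal E$. Let $\omega$ be the point of $\Xi$ with $|\omega-\xi|<\eta/2$. Then
\[
U_\xi(s)=g\,h_\omega(s)\e(\omega s)+Y_s,\qquad \E|Y_s|^2\lesssim\Delta^2,
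\]
where $g$ does not depend on $s$, $|g|\le2$, and
\[
\Delta^2=\frac{\mathcal E+\|P\|^2\nu^2/K}{B}+\frac{\|P\|^2\delta^2}{L^2}+Q^{-100}.
\]
If there is no such $\omega$, the first term is omitted. If $|\omega-\xi|\le1/T$, we may take $g=g_\xi$.
\end{lemma}

\begin{proof}
Substitute \eqref{eq:local} in \eqref{eq:bins}. The error term in \eqref{eq:local} makes a negligible contribution, and each $\omega'\in\Xi$ contributes
\[
h_{\omega'}(s)\e(\omega's)\cdot\phi(\omega'-c)\,\e(\omega'\tau)\,F\Bigl(\sigma\omega'-\frac r{4B}\Bigr).
\]
The term $\omega'=\omega$ defines $g$. If $|\omega-\xi|\le1/T$, then $|g-g_\xi|\lesssim Q^{12}/T$, and replacing $g$ by $g_\xi$ has a negligible effect. The terms with $|\omega'-\xi|>3$ have a negligible sum, since $2\le|\omega'-c|\le5K$ for them.

Now consider the terms with $\eta/2\le|\omega'-\xi|\le3$. Let $y$ be the distance from $\sigma(\omega'-\xi)$ to $\Z$. The bound $|F(x)|\le1/(2B\operatorname{dist}(x,\Z))$ gives
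\[
|F(\sigma\omega'-r/4B)|\le\min\{1,\ 1/(By)\}.
\]
The variable $\sigma(\omega'-\xi)$ is uniform on an interval of length at least $1$, so its density modulo $1$ is at most $2$. The mean of $|F|^2$ is therefore at most $8/B$. Averaging first over $\tau$ by \eqref{eq:MV}, and then over $\sigma$, shows that the sum of these terms has mean square $\bigo(\mathcal E/B)$.

It remains to treat the errors in the readings. Write $t_{q,u}$ for the sample times. Given $\sigma$ and $\tau$, the centered noise contributes a variance of at most
\[
\nu^2B^{-2}\sum_{q,u}|w_u|^2|P(t_{q,u})|^2 .
\]
By \eqref{eq:MV} this has mean $\bigo(\nu^2\|P\|^2/KB)$. The systematic error contributes at most $\delta L^{-2}B^{-1}\sum_{q,u}|w_u||P(t_{q,u})|$. By Cauchy--Schwarz and \eqref{eq:MV}, this has mean square $\bigo(\delta^2\|P\|^2/L^2)$.
\end{proof}

We use two procedures. Each runs an odd number $J=\Theta(L)$ of independent trials, with a sufficiently large implied constant.

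The procedure \textsc{Estimate} uses only the shift $s=0$. At a given point $\xi$ it returns the median of $U_\xi(0)/g_\xi$ over the trials, taken separately in the real and imaginary parts. Suppose that it is applied to at most $k$ points, each within $1/T$ of some $\omega\in\Xi$. By Lemma~\ref{lem:bin} and the inequalities of Markov and Chernoff, with probability at least $1-Q^{-2}$ it returns every $h_\omega(0)$ with error $\bigo(\Delta)$.

The procedure \textsc{Locate} takes a threshold $\theta$ and works as follows.
\begin{enumerate}
\item In each trial, call a bin $(c,r)$ \emph{active} if $|U_{c,r}(0)|\ge\theta$. Decode each active bin by starting from $x=c$ and, for $s=\frac1{16},\frac18,\dots,T$ in turn, moving $x$ to the nearest solution of
\[
2\pi xs\equiv\Arg\bigl(U_{c,r}(s)/U_{c,r}(0)\bigr)\pmod{2\pi}.
\]
\item Round the decoded values to the grid $\Gamma=(\alpha/T)\Z\cap[-3K,3K]$. Call a resulting point $\xi$ \emph{confirmed} if, in a majority of the trials, its bin is active and decodes to within $3\alpha/T$ of $\xi$.
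\item Sort the confirmed points, and drop each one that is within $\eta/2$ of its predecessor. Return the others, with the values given by \textsc{Estimate} on the same trials.
\end{enumerate}
We call $\omega\in\Xi$ \emph{light} if $|h_\omega(0)|\le\theta/4$. We call it \emph{heavy} if $|h_\omega(0)|\ge2\theta$ and $|h_\omega(s)/h_\omega(0)-1|\le1/4$ for all $s$. For heavy $\omega$ we put
\[
\omega^*=\omega+\frac1{2\pi T}\Arg\frac{h_\omega(T)}{h_\omega(0)},
\]
so that $|\omega^*-\omega|\le1/(20T)$.

\begin{lemma}
\label{lem:locate}
Let $z\in\R$, $\theta\ge1/2$ and $\|P\|\le2\theta$. Suppose that every $\omega\in\Xi$ with $\omega\le z+5$ is heavy or light, and that every unit interval in $(-\infty,z+5]$ has energy at most $2000A^8D^2\theta^2$. Then with probability at least $1-Q^{-2}$ the following hold.
\begin{itemize}
\item[\rm(A)] Each returned pair $(\xi,h')$ with $\xi\le z+1$ represents a heavy $\omega$, in the sense that $|\xi-\omega^*|\le4\alpha/T$ and $|h'/h_\omega(0)-1|\le\alpha$.
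\item[\rm(B)] Each heavy $\omega\le z$ is represented exactly once.
\end{itemize}
\end{lemma}

The procedure is not told $z$, and nothing is claimed about its output beyond $z+1$.

\begin{proof}
Let $\xi\in\Gamma$ with $\xi\le z+1$. Call a trial \emph{good} for $\xi$ if $|Y_s|\le\alpha\theta$ for every shift. The hypotheses give $L\Delta^2\lesssim\theta^2(1/C_2+1/L)$. By Markov's inequality and a union bound over the shifts, a trial is good with probability at least $0.9$. Since $|\Gamma|=Q^{\bigo(1)}$, with probability at least $1-Q^{-2}$ every such $\xi$ has a majority of good trials. Assume that this is so.

Consider a good trial for $\xi$ in which its bin is active. The point $\omega$ of Lemma~\ref{lem:bin} must exist and be heavy, since otherwise $|U_\xi(0)|\le\theta/2+\alpha\theta$. Moreover $|gh_\omega(0)|\ge(1-\alpha)\theta$, and hence $|gh_\omega(s)|\ge0.7\theta$ for all $s$. It follows that
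\[
\Arg\frac{U_\xi(s)}{U_\xi(0)}\equiv2\pi\omega s+\Arg\frac{h_\omega(s)}{h_\omega(0)}+\beta_s\pmod{2\pi},
\qquad|\beta_s|\le4\alpha .
\]
The congruence in step 1 therefore has a solution within $1/(20s)$ of $\omega$, and its solutions are spaced $1/s$ apart. Before the step with shift $s$ we have $|x-\omega|\le1/(10s)$. For $s=1/16$ this holds because $|c-\omega|\le1$, and afterwards it holds by induction. So the correct solution is always chosen, and the bin decodes to within $\alpha/T$ of $\omega^*$.

If $\xi$ is confirmed, then some confirming trial is good, and so $|\xi-\omega^*|\le4\alpha/T$ for a heavy $\omega$. In particular $|\xi-\omega|\le1/T$, and we may take $g=g_\xi$. The median is then within $\sqrt2\,\alpha\theta/0.9\le\alpha|h_\omega(0)|$ of $h_\omega(0)$. This proves (A).

Now let $\omega\le z$ be heavy. A grid point within $1/T$ of $\omega$ has an active bin in each of its good trials, because $0.9\cdot2\theta-\alpha\theta\ge\theta$. One such trial produces a rounded value $\xi$ within $2\alpha/T$ of $\omega^*$. Every trial that is good for this $\xi$ confirms it. The points of $\Xi$ are $\eta$-separated, so by (A) step 3 keeps exactly one representative of $\omega$. This proves (B).
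\end{proof}

\section{Algorithms}
\label{sec:algs}

The algorithm maintains rough knowledge of one end of the spectrum. An \emph{$n$-sketch} of $S$ is a sum $P(t)=\sum_{l>k-n}p_l\e(\omega_l't)$ with
\begin{equation}
\label{eq:sketch}
|\omega_l'-(\omega_l-\omega_k)|\le8\alpha/T,\qquad|p_la_k/a_l-1|\le3\alpha .
\end{equation}
It describes the $n$ highest terms of $S$, relative to the highest one. The frequencies of $\ol S$ are the $-\omega_j$, so a sketch of $\ol S$ describes the lowest terms of $S$. We put
\[
n_0=\lceil64A^4\rceil,\qquad n_1=\lfloor k/8\rfloor,\qquad n_2=\lfloor3k/4\rfloor .
\]
For large $C_0$ we have $n_0\le n_1$, $n_2\le7n_1$ and $n_1+n_2+5D\le k$.

\subsection{Starting}

The procedure \textsc{Start} applies \textsc{Locate} to $H=|S|^2$ with $\theta=1/2$. Let $(\xi_1,h_1'),(\xi_2,h_2'),\dots$ be the output, in increasing order of frequency. Mark an entry $\xi_j$ if $\xi_j+\xi_2-\xi_1$ is within $\eta/2$ of some entry. The first $n_0$ marked entries give the terms $\ol{(h_j'/h_1')}\,\e((\xi_1-\xi_j)t)$ of the initial sketch. We also keep the number $|h_1'|$, which approximates $|a_1a_k|$.

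\subsection{Extending}

Given an $n$-sketch $P$ and a target $n'$, the procedure \textsc{Extend} applies \textsc{Locate} to $H=P|S|^2$ with $\theta=n/4A$. From the first $n'$ entries it forms
\[
\sum_{j=1}^{n'}\ol{(h_j'/h_1')}\,\e\bigl((\xi_1-\xi_j)t\bigr).
\]
The idea is that $P\ol S$ has a constant term of order $n$. So $H=(P\ol S)S$ contains a copy of $S$ magnified $n$ times, along with about $nk^2$ spurious terms of order $1$. By Lemma~\ref{lem:count}, only about $n^2$ of these lie near any one of the lowest $2n$ frequencies. Their energy is thus comparable to that of the term we want. Errors in $P$ change only the common magnification, so they do not accumulate from one call to the next.

\subsection{Refining}

The sketches give the frequencies very accurately, but the coefficients only up to a small constant relative error. Let $S'=\sum a_j'\e(\omega_j't)$ be the current approximation. The procedure \textsc{Refine} applies \textsc{Estimate} to the probes
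\[
H_1=\frac{S'\,(|S|^2-|S'|^2)}{\|S'\|^2}\quad\text{at each }\omega_j',
\qquad
H_2=\frac{|S|^2-|S'|^2}{\|S'\|^2}\quad\text{at }0 .
\]
Calling the results $h_j'$ and $\rho'$, it replaces $a_j'$ by $a_j'+h_j'-\frac32\rho'a_j'$.

Algorithm~\ref{alg:main} combines the three procedures. Every call uses its own trials. If a list is too short, or a division by zero is called for, the algorithm reports failure.

\begin{algorithm}
\caption{\textsc{Phaseless}}
\label{alg:main}
\begin{algorithmic}[1]
\STATE $P\gets\textsc{Start}$, \ $n\gets n_0$
\WHILE{$n<n_1$}
\STATE $n\gets\min(2n,n_1)$, \ $P\gets\textsc{Extend}(P,n)$
\ENDWHILE
\STATE $P_1\gets\textsc{Extend}(P,n_2)$
\STATE $P_2\gets\textsc{Extend}(\text{the $n_1$ highest terms of }P_1,\ n_2)$
\STATE $S'\gets$ join $P_1$ and $\ol{P_2}$ at the term of index $\lfloor k/2\rfloor$
\STATE scale $S'$ so that $|a_1'a_k'|$ equals the number kept by \textsc{Start}
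\FOR{$\lceil2L\rceil$ rounds}
\STATE $S'\gets\textsc{Refine}(S')$
\ENDFOR
\RETURN $S'$
\end{algorithmic}
\end{algorithm}

\section{Worst-case analysis}
\label{sec:analysis}

We analyze each call conditionally on the earlier ones, so that its probe is fixed. Adding the same frequency to two sums shows that (H2) also separates sums of one or two frequencies. Hence both of the sets
\[
\Xi_2=\{\omega_i-\omega_m\},\qquad\Xi_3=\{\omega_l+\omega_i-\omega_m\}
\]
are $\eta$-separated, and a nonzero element of $\Xi_2$ determines $(i,m)$.

We call a triple $(l,i,m)$ \emph{spurious} if $m\notin\{l,i\}$. The frequency $\omega_l+\omega_i-\omega_m$ of a spurious triple is not equal to any $\omega_j$, since that would force $\{l,i\}=\{j,m\}$. It is shared only with $(i,l,m)$, since $\{l,i,m'\}=\{l',i',m\}$ forces $m=m'$.

\subsection{The first sketch}

\begin{lemma}
\label{lem:start}
With probability at least $1-Q^{-2}$, \textsc{Start} returns an $n_0$-sketch of $S$ or of $\ol S$, and finds $|a_1a_k|$ with relative error at most $\alpha$.
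\end{lemma}

\begin{proof}
Replacing $S$ by $\ol S$ if necessary, assume that $\omega_2-\omega_1<\omega_k-\omega_{k-1}$. Put $n=n_0$ and $z=\omega_n-\omega_{k-n+1}$. Since $2n+5D\le k$, we have $z+5<0$.

The probe satisfies \eqref{eq:local} with $\Xi=\Xi_2$ and with coefficients independent of $s$. Each negative frequency has a coefficient $a_i\ol{a_m}$, so it is heavy, and $\omega^*=\omega$. By Lemma~\ref{lem:count}, a unit interval in $(-\infty,z+5]$ has energy at most
\[
A^4(2n+5D)D\le540A^8D^2\theta^2 .
\]
Thus Lemma~\ref{lem:locate} applies. The first two entries represent $\omega_1-\omega_k$ and $\omega_2-\omega_k$. So $\xi_2-\xi_1$ differs negligibly from $\omega_2-\omega_1$, and $|h_1'|$ has the stated accuracy.

For $m>k-n$ the entry representing $\omega_1-\omega_m$ is marked, because $\omega_2-\omega_m\le z$. Conversely, take a marked entry that comes no later than the one for $\omega_1-\omega_{k-n+1}$. It represents some $\omega_i-\omega_m$ with $m>k-n$ and $i\ne m$. The entry that marks it is at most $z+1$, so it represents some $\omega_{i'}-\omega_{m'}$. Then
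\[
|\omega_i+\omega_2+\omega_{m'}-\omega_{i'}-\omega_1-\omega_m|<\eta,
\]
and (H2) gives $\{i,2,m'\}=\{i',1,m\}$. As $m\notin\{i,2\}$, we get $m=m'$ and then $i=1$.

The first $n$ marked entries therefore represent $\omega_1-\omega_m$ for $m=k,k-1,\dots,k-n+1$, with coefficients $a_1\ol{a_m}$. Taking differences and ratios with the first entry gives \eqref{eq:sketch}.
\end{proof}

\subsection{Doubling a sketch}

\begin{lemma}
\label{lem:extend}
Let $P$ be an $n$-sketch of $S$ with $n_0\le n\le n_1$, and let $n'\le\min(7n,n_2)$. With probability at least $1-Q^{-2}$, \textsc{Extend} returns an $n'$-sketch of $\ol S$.
\end{lemma}

\begin{proof}
Passing to an equivalent signal, assume that $\omega_k=0$. Put
\[
p_l(s)=p_l\,\e((\omega_l'-\omega_l)s),
\]
and note that $|p_l(s)|\le2A$. For $|t-s|\le Q^{12}$, the sums $P(t)$ and $\sum_lp_l(s)\e(\omega_lt)$ differ by $\bigo(kAQ^{12}/T)$. So \eqref{eq:local} holds with $\Xi=\Xi_3$ and
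\[
h_\omega(s)=\sum_{\substack{l>k-n,\ i,\ m\\ \omega_l+\omega_i-\omega_m=\omega}}p_l(s)\,a_i\ol{a_m}.
\]

Put $z=\omega_{n'}$, and consider the frequencies $\omega\le z+5$. A triple with $m=i$ has frequency $\omega_l$, and $\omega_l>z+5$ because $n+n'+5D\le k$. Such triples therefore do not occur. The triples with $m=l$ give
\[
h_{\omega_j}(s)=\gamma(s)\,a_j,\qquad\gamma(s)=\sum_{l>k-n}p_l(s)\ol{a_l}.
\]
By \eqref{eq:sketch} and $s\le T$, each term of $\gamma(s)$ equals $|a_l|^2/a_k$ with relative error at most $60\alpha$. Hence
\[
\frac n{2A}\le|\gamma(s)|\le2nA^2,\qquad\Bigl|\frac{\gamma(s)}{\gamma(0)}-1\Bigr|\le\frac14,
\]
and every $\omega_j\le z+5$ is heavy. Any other $\omega\le z+5$ receives at most two triples, both spurious. So $|h_\omega(s)|\le4A^3\le\theta/4$, because $n\ge64A^4$, and $\omega$ is light. The same bound on $n$ gives $\|P\|^2\le4nA^2\le\theta^2$.

Let $I\subset(-\infty,z+5]$ be a unit interval. For each $l>k-n$, Lemma~\ref{lem:count} applies to $I-\omega_l$. So at most $n(8n+5D)D$ triples have their frequency in $I$. There are also at most $D$ heavy frequencies in $I$. Its energy is therefore at most
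\[
2(2A^3)^2\,n(8n+5D)D+D(2nA^3)^2\le108A^6n^2D^2\le2000A^8D^2\theta^2 .
\]

By Lemma~\ref{lem:locate}, the first $n'$ entries represent $\omega_1,\dots,\omega_{n'}$. The offset
\[
\omega_j^*-\omega_j=\frac1{2\pi T}\Arg\frac{\gamma(T)}{\gamma(0)}
\]
and the factor $\gamma(0)$ are the same for all $j$, so both cancel on comparison with the first entry. Thus $\xi_1-\xi_j$ is within $8\alpha/T$ of $\omega_1-\omega_j$, and $h_j'/h_1'$ equals $a_j/a_1$ with relative error at most $3\alpha$. This is \eqref{eq:sketch} for $\ol S$.
\end{proof}

\subsection{Convergence of the coefficients}

\begin{lemma}
\label{lem:refine}
There is an absolute constant $\eps_0>0$ for which the following holds. Suppose that $\omega_k=0$, $|\omega_j'-\omega_j|\le1/T$ and $|a_j'/a_j-1|\le\eps\le\eps_0$ for all $j$. With probability at least $1-2Q^{-2}$, there is a unimodular constant $\mu$ such that the coefficients $a_j''$ returned by \textsc{Refine} satisfy
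\[
\Bigl|\frac{a_j''}{\mu a_j}-1\Bigr|\le\frac\eps2+\frac{\alpha\delta}A\qquad\text{for all }j.
\]
\end{lemma}

\begin{proof}
Only the shift $s=0$ is used, so in \eqref{eq:local} we may replace $\omega_j'$ by $\omega_j$. Put $Z_{im}=a_i\ol{a_m}-a_i'\ol{a_m'}$, so that $|Z_{im}|\le3\eps|a_i||a_m|$. Also put
\[
\rho=\frac{\|S\|^2-\|S'\|^2}{\|S'\|^2}=\bigo(\eps),\qquad
\kappa=\frac{\sum_m a_m'\ol{a_m}}{\|S'\|^2}=1+\bigo(\eps).
\]
The coefficient of $H_2$ at $0$ is $\rho$. The coefficient of $H_1$ at $\omega_j$ comes from the triples with $\{l,i\}=\{j,m\}$, and equals
\begin{align*}
h_j&=\frac{\sum_ma_m'Z_{jm}+a_j'\sum_mZ_{mm}-a_j'Z_{jj}}{\|S'\|^2}\\
&=\kappa a_j-a_j'+\rho a_j'+\bigo\bigl(|a_j|\,\eps A^2/k\bigr).
\end{align*}
With exact estimates the update would therefore give
\[
a_j'+h_j-\tfrac32\rho a_j'=a_j\bigl(\kappa-\tfrac12\rho+\bigo(\eps^2+\eps A^2/k)\bigr).
\]
Expanding $\|S-S'\|^2$ shows that $2\operatorname{Re}\kappa=2+\rho+\bigo(\eps^2)$. Since $\operatorname{Im}\kappa=\bigo(\eps)$, we get $|\kappa-\rho/2|=1+\bigo(\eps^2)$. Let $\mu=(\kappa-\rho/2)/|\kappa-\rho/2|$. For small $\eps_0$ and large $C_0$, the exact update has relative error at most $\eps/4$.

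We now bound the errors of \textsc{Estimate}. In a unit interval, $H_1$ has at most $D$ coefficients $h_j=\bigo(A\eps)$ and at most $k^2D$ spurious coefficients, each $\bigo(A^3\eps/k)$. Apart from $\rho$, the probe $H_2$ has at most $kD$ coefficients there, each $\bigo(A^2\eps/k)$. For both probes, then, $\mathcal E\lesssim A^6D\eps^2$ and $\|P\|^2\lesssim1/k$. Hence
\[
\Delta^2\lesssim\frac{\eps^2}{C_2}+\frac{\delta^2}{C_2A^8}+\frac{\delta^2}{C_0A^4}+Q^{-100}.
\]
Since $|a_j|\ge1$, the estimation errors change $a_j''/a_j$ by $\bigo(\Delta)$. For large constants this is at most $\eps/4+\alpha\delta/A$.
\end{proof}

\subsection{Runtime and sampling complexity}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The algorithm makes $\bigo(L)$ calls, so with probability at least $1-1/Q$ all of them succeed. By Lemmas~\ref{lem:start} and~\ref{lem:extend}, after exchanging the names of $S$ and $\ol S$ if necessary, $P_1$ is an $n_2$-sketch of $S$ and $P_2$ is an $n_2$-sketch of $\ol S$. The first gives $\omega_j-\omega_k$ and $a_j/a_k$ for $j>k-n_2$. The second gives $\omega_j-\omega_1$ and $a_j/a_1$ for $j\le n_2$.

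Both ranges contain $j=\lfloor k/2\rfloor$. Joining them there gives every $\omega_j-\omega_k$ to within $24\alpha/T$, and every $a_j/a_k$ with relative error $\bigo(\alpha)$. Line 8 fixes the scale, since $|a_k|^2=|a_1a_k|/|a_1/a_k|$. So for the equivalent signal with $\omega_k=0$ and $a_k>0$, the hypotheses of Lemma~\ref{lem:refine} hold with $\eps=C\alpha$, where $C\ge2$ is absolute. We choose $\alpha$ so that $C\alpha\le\eps_0$.

The recursion $\eps\mapsto\eps/2+\alpha\delta/A$ preserves the bound $\eps\le C\alpha$, and brings $\eps$ below $\delta/A$ within $\lceil2L\rceil$ rounds. Each factor $\mu$ only replaces $S$ by an equivalent signal. This proves the stated accuracy.

A call runs $\bigo(L)$ trials with $\bigo(L)$ shifts each. For each shift it reads $B$ arithmetic progressions of $\bigo(KL)$ points. The total over all calls is $\bigo(KBL^4)$ readings, which is the stated bound. The sample times depend only on the parameters and on the draws of $\sigma$ and $\tau$, and they are at most $T+Q^{12}$ in absolute value.

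On each progression, the nonequispaced FFT \cite{DR} evaluates $P$ and $R$ to within $Q^{-100}$ in $(K+k)L^{\bigo(1)}$ operations. The resulting errors are covered by the last term of $\Delta^2$. The sums \eqref{eq:bins} are then computed for all bins at once, by FFTs of length $8K$ in $u$ and of length $4B$ in $q$. A call produces $\bigo(KBL)$ candidates, and decoding, confirming, sorting and marking cost $L^{\bigo(1)}$ per candidate. Since $k\le KD$, the total is $KBDL^{\bigo(1)}$ operations.
\end{proof}

\section{Perturbed, Random and Multidimensional Signals}
\label{sec:examples}

For simplicity we take the readings in this section to be exact.

\subsection{Perturbed signals}

Some genericity is needed in Theorem~\ref{thm:main}. If the frequencies form an arithmetic progression, reflecting roots of the associated polynomial in the unit circle typically gives exponentially many inequivalent signals with the same modulus. A very small perturbation is enough to remove this difficulty.

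\begin{cor}
Start from any frequencies satisfying \textup{(H1)}, and move each independently by a uniform element of $[0,k^{-c}]$, where $c>0$ is a fixed constant. With probability at least $1-1/k$ the resulting frequencies satisfy \textup{(H1)} with $K+1$ and $2D$, and \textup{(H2)} with $\eta=k^{-c-7}/2$. Theorem~\ref{thm:main} then applies, with these parameters, to all coefficients satisfying \textup{(H3)}, and $L=\bigo(\log(2AKD/\delta))$.
\end{cor}

\begin{proof}
The claim about (H1) is clear. The difference of two triple sums with different multisets is a nonzero integer linear form in the frequencies. It lies in $(-\eta,\eta)$ with probability at most $2\eta k^c$, and there are at most $k^6$ such forms.
\end{proof}

\subsection{The random signal model}

In the model of \cite{LWC}, the frequencies are $k$ distinct integers drawn uniformly from $[-N/2,N/2)$, and $|a_j|=1$.

\begin{cor}
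If $N\ge k^7$, then with probability $1-\bigo(1/k)$ such a signal is recovered up to equivalence from $k\log^{\bigo(1)}(N/\delta)$ values of $|S|$, in as many operations. The frequencies are found exactly, and the coefficients to within $\delta$.
\end{cor}

\begin{proof}
Rescale time so that the frequencies are multiplied by $k/N$. By Chernoff's bound, (H1) holds with $K=k$ and $D=\bigo(\log k)$, except with probability $\bigo(1/k)$. A nonzero linear form in the frequencies vanishes with probability at most $1/(N-k)$. So (H2) holds with $\eta=k/N$, except with probability $\bigo(k^6/N)$. Apply Theorem~\ref{thm:main} and round the differences of the frequencies.
\end{proof}

\subsection{Higher dimensions}

\begin{cor}
Let $S(t)=\sum_{j=1}^k a_j\e(\langle\omega_j,t\rangle)$ for $t\in\R^d$, with $\omega_j\in[0,K]^d$. Suppose that the coefficients and the first coordinates of the $\omega_j$ satisfy the hypotheses of Theorem~\ref{thm:main}. Then $dK\bigl(AD\log(dQ)\bigr)^{\bigo(1)}$ values of $|S|$, and as many operations, suffice to recover all coordinates and coefficients to within $\delta$ with probability at least $1-1/Q$. Recovery is up to a global phase, a translation of the $\omega_j$, and conjugation.
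\end{cor}

\begin{proof}
Let $v_1,\dots,v_d$ be the standard basis. Apply Theorem~\ref{thm:main} to $t\mapsto S(tv_1)$ and to $t\mapsto S(tv_1+v_r/4K)$ for $2\le r\le d$, with an accuracy $\delta'$ that is a small multiple of $\delta/dK$. These $d$ signals have the same frequencies, and the $r$th has coefficients $a_j\e(\omega_{j,r}/4K)$.

The first and last gaps between the frequencies differ by at least $\eta$. We can therefore conjugate the outputs consistently, by making the first gap the smaller one. The ratios of corresponding coefficients then give $\e((\omega_{j,r}-\omega_{1,r})/4K)$ with error $\bigo(\delta')$. Its argument lies in $[-\pi/2,\pi/2]$, so it determines $\omega_{j,r}-\omega_{1,r}$ to within $\bigo(K\delta')$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For uncrowded, generic frequencies and coefficients of comparable size, losing the phase costs a sparse Fourier algorithm only logarithmic factors. This holds for each such signal, on or off a grid, and in the presence of noise. Each end of the spectrum serves as a reference for the other, and once a reference is available the time-shift method applies again.

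The result has limits. The sampling is randomized, the exponents have not been optimized, and we have made no empirical evaluation. The samples are few, but they span a time interval of length $Q^{\bigo(1)}$, far longer than is needed when phases are known. The cost is polynomial in the dynamic range $A$, where one might hope for $\log A$. Finally, we do not know whether (H1) can be removed. A natural test case is a set of frequencies following the arcsine law. Their differences do not thin out near the ends of the spectrum, and our method then gives no saving over $k^2$.

\end{document}
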